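# A Short Proof of the Optimal Rates for Tensor Spline Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\hat f$ be the least squares tensor spline estimator of a regression function $f$, and let $K(f)$ be a derivative of $f$. Koo (1990) showed that $K(\hat f)$ converges to $K(f)$ at the optimal rates in $L_2$ and $L_\infty$. We derive all of these rates from one pointwise inequality. It is obtained by subtracting a Taylor polynomial of $f$ from the fit and multiplying the normal equations by a slowly decaying weight. The proof needs no theorem on spline approximation, on inverses of band matrices, or on random matrices.

## 1. Introduction

Consider $n$ independent copies of a pair $(X,Y)$, where $X$ lies in the unit cube of $\mathbf R^d$ and $Y$ is real. We wish to estimate $f(x)=E(Y\mid X=x)$, or a derivative $K(f)$ of order $m$. If $f$ has smoothness $p$, the best possible rates are $n^{-(p-m)/(2p+d)}$ in $L_2$ and $(n/\log n)^{-(p-m)/(2p+d)}$ in $L_\infty$; see Stone (1982). Theorem 4 of Koo (1990) states that least squares tensor splines attain both.

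Koo's proof approximates $f$ by a quasi-interpolant, bounds the inverse Gram matrices by the theorems of Descloux (1972), treats the two norms separately, and reaches derivatives through a further lemma. Later work has extended the result considerably. Huang (2003) proved the $L_\infty$ stability of least squares projections onto general spline spaces. Belloni et al. (2015) and Chen and Christensen (2015) combined this stability with random matrix inequalities and weakened the moment conditions. Cattaneo, Farrell and Feng (2020) treated derivatives for general local bases. These treatments all rest on two substantial inputs: a spline that approximates $f$ on the whole cube, and a bound in the maximum norm for a projection or an inverse Gram matrix. Recently Peng (2026) placed linear sieves in a general perturbation scheme, whose basic inequality also contains the approximation error of a reference function.

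The present proof removes the first input and replaces the second by a comparison of matrix entries. To bound the error at a point $x$, we compare $\hat f$ with the Taylor polynomial of $f$ at $x$, which is already a spline. Its error grows polynomially away from $x$, so any exponentially decaying weight absorbs that growth. If the weight decays slowly, it changes the entries of the Gram matrix only slightly. The same is true of random sampling, and one perturbation step handles both. The resulting inequality covers both norms and all derivatives. From spline theory we use only that the B-splines form a basis and a locally supported, nonnegative partition of unity.

The individual devices are known. Conjugation by an exponential weight is the method of Combes and Thomas (1973). It plays the role here of the decay estimates of Descloux (1972) and Demko, Moss and Smith (1984). For weighted estimates of finite element projections, see Crouzeix and Thomée (1987), Bramble, Pasciak and Steinbach (2002) and Diening, Storn and Tscherpel (2021); for weighted pointwise error bounds, see Schatz (1998). Subtracting a Taylor polynomial is standard for local polynomial estimators [Stone (1982)] and in the equivalent kernel analysis of splines [Schwarz and Krivobokova (2016)]. Entrywise control of a banded Gram matrix is also standard, as in Cattaneo, Farrell and Feng (2020). Our contribution is the shorter proof obtained by combining these devices. The rates themselves are not new.

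The letter $M$ stands for a positive constant that may vary from line to line, while $M_0,M_1,M_2$ are fixed once introduced. No constant depends on $n$, the number of knots, the point $x$ or the index of a B-spline.

Section 2 states and proves the results. Two elementary lemmas are proved in the appendix.

## 2. Statement of Results

Let $X$ take values in $C=[0,1]^d$, and put $\varepsilon=Y-f(X)$. We work under the three conditions of Koo (1990).

**Condition 1.** $\sup_C|f|<\infty$.

**Condition 2.** $X$ has a density $g$ with $0<\inf_C g\le\sup_C g<\infty$.

**Condition 3.** For some $t_0>0$, the quantity $E[e^{tY}\mid X=x]$ is bounded over $|t|<t_0$ and $x\in C$.

Fix a positive integer $q$, and let $N=N_n$. A spline of order $q$ on $[0,1]$ is a piecewise polynomial of degree less than $q$ with knots $1/N,\dots,(N-1)/N$, having $q-2$ continuous derivatives if $q\ge2$. Let $\mathcal T$ be the $d$-fold tensor product of this space. It contains every polynomial of total degree less than $q$. The knots divide $C$ into $N^d$ cells, taken half-open except at the upper boundary of $C$. Values and derivatives of a spline at a point are those of its polynomial piece on the cell containing that point.

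Let $\varphi$ be the $q$-fold convolution of the indicator of $[0,1)$, and set

$$B_j(x)=\prod_{\nu=1}^d\varphi(Nx_\nu-j_\nu),\qquad j\in\{1-q,\dots,N-1\}^d .$$

For every $N\ge1$ these B-splines form a basis of $\mathcal T$, are nonnegative, and sum to one on $C$ [de Boor (1978), Chapter IX]. Their number $J=(N+q-1)^d$ lies between $N^d$ and $q^dN^d$. Since $B_j$ vanishes outside the cube $N^{-1}(j+[0,q]^d)$, Condition 2 gives

$$EB_j(X)\le M_0/J. \tag{1}$$

Write $E_n$ for the average over the sample $(X_1,Y_1),\dots,(X_n,Y_n)$. The estimator $\hat f$ is a minimizer of $E_n[Y-h(X)]^2$ over $h\in\mathcal T$. Define matrices $\mathbf H,\hat{\mathbf H}$ and a vector $Z$ by

$$H_{jl}=J\,E[B_j(X)B_l(X)],\qquad \hat H_{jl}=J\,E_n[B_j(X)B_l(X)],\qquad Z_j=J\,E_n[B_j(X)\varepsilon].$$

For vectors, $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms. For functions on $C$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the $L_2$ and supremum norms.

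Call a matrix *banded* if its $(j,l)$ entry vanishes whenever $|j-l|_\infty>q$. Both $\mathbf H$ and $\hat{\mathbf H}$ are banded. A banded matrix has at most $b=(2q+1)^d$ nonzero entries in each row and column. By the Cauchy–Schwarz inequality, its Euclidean operator norm is therefore at most $b$ times its largest absolute entry.

By Lemma 1 in the appendix, there is a constant $a>0$ such that $|\mathbf H\theta|\ge a|\theta|$ for all $\theta$. Put $\eta=a/(4b)$ and define the event

$$\Omega=\Big\{\max_{j,l}|\hat H_{jl}-H_{jl}|\le\eta\Big\}.$$

By (1), on $\Omega$ we have $0\le\hat H_{jl}\le M_1$, where $M_1=M_0+\eta$. Define $\delta>0$ by $M_1(e^{\delta q}-1)=\eta$. For $x\in C$, let $\mathbf W=\mathbf W_x$ be the diagonal matrix with entries

$$w_j=\exp(-\delta|Nx-j|_\infty).$$

For each integer $i\ge0$, at most $(2i+3)^d$ indices satisfy $i\le|Nx-j|_\infty<i+1$. Hence, for each fixed $\lambda\ge0$,

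$$\sum_j w_j^2\,(q+|Nx-j|_\infty)^\lambda\le M. \tag{2}$$

**Theorem 1.** Let Condition 2 hold. On $\Omega$,

$$|\mathbf W\theta|\le(2/a)\,|\mathbf W\hat{\mathbf H}\theta|\qquad\text{for all }x\in C,\ \theta\in\mathbf R^J .$$

In particular, $\hat{\mathbf H}$ is invertible and $\hat f$ is unique on $\Omega$.

**Proof.** If $|j-l|_\infty\le q$, then $|w_j/w_l-1|\le e^{\delta q}-1$. Thus the entries of the banded matrix $\mathbf W\hat{\mathbf H}\mathbf W^{-1}-\mathbf H$ satisfy

$$\big|(w_j/w_l-1)\hat H_{jl}+(\hat H_{jl}-H_{jl})\big|\le2\eta ,$$

and its norm is at most $2b\eta=a/2$. Applying it to $\mathbf W\theta$ gives

$$|\mathbf W\hat{\mathbf H}\theta|\ge|\mathbf H\mathbf W\theta|-(a/2)|\mathbf W\theta|\ge(a/2)|\mathbf W\theta|.\qquad\square$$

We now introduce smoothness. Let $p=k+\beta>0$, where $k\ge0$ is an integer and $0\le\beta<1$, and let $L>0$. For a multi-index $\alpha$, write $[\alpha]=\alpha_1+\dots+\alpha_d$. The class $\mathcal G$ consists of the functions $f$ on $C$ with $k$ continuous derivatives for which

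$$|D^\alpha f(y)-D^\alpha f(x)|\le L|y-x|^\beta\qquad(x\ne y,\ [\alpha]=k).$$

Let $K(f)=\sum_{[\alpha]\le m}c_\alpha D^\alpha f$, with constant coefficients and $m\le k$. The identity operator is the case $m=0$, $c_0=1$.

By scaling, $|K(B_j)(x)|\le MN^m$. Moreover, $K(B_j)(x)=0$ unless $|Nx-j|_\infty\le q$. There are at most $b$ such indices, and each has $w_j\ge e^{-\delta q}$. Consequently

$$\Big|K\Big(\sum_j\theta_jB_j\Big)(x)\Big|\le MN^m|\mathbf W\theta|. \tag{3}$$

**Theorem 2.** Let Condition 2 hold, and let $f\in\mathcal G$ and $q\ge p$. On $\Omega$,

$$|K(\hat f)(x)-K(f)(x)|\le MN^m\big(N^{-p}+|\mathbf W_xZ|\big)\qquad\text{for all }x\in C .$$

**Proof.** Fix $x$, and let $u$ be the Taylor polynomial of $f$ at $x$ of total degree $\min(k,q-1)$. Then $u\in\mathcal T$, and

$$|f(y)-u(y)|\le M|y-x|_\infty^p\quad(y\in C),\qquad |K(u)(x)-K(f)(x)|\le MN^{m-p}. \tag{4}$$

Indeed, if $q>k$, the first bound is Taylor's theorem with the Hölder condition, and the second difference is zero. Otherwise $q=k=p$. The first bound then holds because the derivatives of order $k$ are bounded, and the second difference is zero for $m<p$ and bounded for $m=p$.

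Write $\hat f-u=\sum_j\theta_jB_j$. The normal equations $E_n[B_j(X)(Y-\hat f(X))]=0$ become

$$\hat{\mathbf H}\theta=Z+R,\qquad R_j=J\,E_n[B_j(X)(f-u)(X)].$$

If $B_j(y)\ne0$, then $N|y-x|_\infty\le q+|Nx-j|_\infty$. Since the B-splines sum to one, $J\,E_nB_j(X)=\sum_l\hat H_{jl}\le bM_1$. So (4) yields

$$|R_j|\le MN^{-p}(q+|Nx-j|_\infty)^p ,$$

and $|\mathbf WR|\le MN^{-p}$ by (2). Now (3) and Theorem 1 give

$$|K(\hat f-u)(x)|\le MN^m|\mathbf W(Z+R)|\le MN^m\big(|\mathbf WZ|+N^{-p}\big).$$

It remains to add the second bound in (4). $\square$

The main theorem follows by taking norms. Put $\gamma=1/(2p+d)$, $r=p\gamma$ and $s=(p-m)\gamma$. We write $a_n\approx b_n$ when both $a_n/b_n$ and $b_n/a_n$ are bounded.

**Theorem 3.** Let Conditions 1–3 hold, and let $f\in\mathcal G$ and $q\ge p$.

(a) For $N\approx n^\gamma$,

$$\|\hat f-f\|_2=O_{pr}(n^{-r}),\qquad \|K(\hat f)-K(f)\|_2=O_{pr}(n^{-s}).$$

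(b) For $N\approx(n/\log n)^\gamma$,

$$\|\hat f-f\|_\infty=O_{pr}\big((n^{-1}\log n)^r\big),\qquad \|K(\hat f)-K(f)\|_\infty=O_{pr}\big((n^{-1}\log n)^s\big).$$

**Proof.** In both cases $J\to\infty$ and $n^{-1}J\log J\to0$. Hence Lemma 2 in the appendix applies, and $P(\Omega)\to1$. By that lemma and (2) with $\lambda=0$,

$$E\int_C|\mathbf W_xZ|^2\,dx\le M\max_jEZ_j^2\le MJ/n,$$

$$\sup_{x\in C}|\mathbf W_xZ|^2\le M\max_jZ_j^2=O_{pr}(n^{-1}J\log J).$$

In case (a), $J/n\approx N^{-2p}$. In case (b), $n^{-1}J\log J\approx N^{-2p}$. By Theorem 2, the corresponding norm of $K(\hat f)-K(f)$ is $O_{pr}(N^{m-p})$, which is the stated rate. Taking $K$ to be the identity gives the rates for $\hat f-f$. $\square$

**Remark 1.** Theorem 3 is Theorem 4 of Koo (1990), without the restriction $p>d/2$. The condition on the order is printed there as $q\ge k$. This agrees with $q\ge p$ except when $q=k$ and $\beta>0$, and in that case the conclusion is false. To see this, take $f(x)=x_1^q$, which then belongs to $\mathcal G$. On an interval of length $1/N$, the squared $L_2$ distance from $t^q$ to the polynomials of degree less than $q$ equals $c_q^2N^{-2q-1}$ for some $c_q>0$, by translation and scaling. Summing over the intervals and integrating over the other coordinates gives

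$$\|h-f\|_\infty\ge\|h-f\|_2\ge c_qN^{-q}\qquad\text{for every }h\in\mathcal T .$$

This excludes the rate $N^{-p}$. Thus Theorem 3 covers every order for which the printed statement is true, including all splines of *degree* at least $k$.

**Remark 2.** Koo's auxiliary Theorems 1–3 concern the minimizer $f^*$ of $E[Y-h(X)]^2$ over $\mathcal T$. They were not used above, but their bounds follow in the same way.

The proof of our Theorem 1 also applies with $\mathbf H$ in place of $\hat{\mathbf H}$. For $h\in\mathcal T$, the coefficients $\theta$ of $f^*-h$ satisfy $|\mathbf H\theta|_\infty\le M_0\|f-h\|_\infty$ by (1). So (2) and (3) give

$$\|f^*-f\|_\infty\le M\inf_{h\in\mathcal T}\|h-f\|_\infty ,$$

with $M$ depending on $q$, $d$ and the bounds on $g$. In particular, $f^*$ is bounded uniformly in $n$. The proof of Lemma 2 therefore applies to the centered variables $Z_j^*=J\,E_n[B_j(X)(Y-f^*(X))]$. The coefficients of $\hat f-f^*$ solve $\hat{\mathbf H}\theta=Z^*$, so $|\hat f(x)-f^*(x)|\le M|\mathbf W_xZ^*|$ on $\Omega$. Under the hypotheses of Lemma 2, taking norms as above gives

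$$\|\hat f-f^*\|_2^2=O_{pr}(J/n),\qquad\|\hat f-f^*\|_\infty^2=O_{pr}(n^{-1}J\log J).$$

## Appendix

**Lemma 1.** Under Condition 2, there is an $a>0$, independent of $N$, such that $\theta^T\mathbf H\theta\ge a|\theta|^2$ for all $\theta$. Hence $|\mathbf H\theta|\ge a|\theta|$.

**Proof.** Let $h=\sum_j\theta_jB_j$. When $N=1$, the $q^d$ B-splines are linearly independent polynomials on $C$, so $\int_Ch^2\ge a_0|\theta|^2$ for some $a_0=a_0(q,d)>0$. For general $N$, a cell $Q$ together with the $q^d$ B-splines not identically zero on it is a translated and rescaled copy of the case $N=1$. Therefore

$$N^d\int_Qh^2\ge a_0\sum_{j:\,B_j\not\equiv0\text{ on }Q}\theta_j^2 .$$

Every index occurs for at least one cell. Summing over the cells and using $J\ge N^d$, we obtain

$$\theta^T\mathbf H\theta=J\int_Ch^2g\ge a_0(\inf_Cg)\,|\theta|^2.\qquad\square$$

**Lemma 2.** Let Conditions 1–3 hold, and suppose that $J\to\infty$ and $\tau=(n^{-1}J\log J)^{1/2}\to0$. Then $\max_jEZ_j^2\le MJ/n$ and, with probability tending to one,

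$$\max_j|Z_j|\le M\tau,\qquad\max_{j,l}|\hat H_{jl}-H_{jl}|\le M\tau .$$

**Proof.** We use the classical exponential moment argument of Bernstein. Put $V=1+|\varepsilon|$ and $c=t_0/4$. Conditions 1 and 3 bound $E[e^{2cV}\mid X]$, and hence also $E[V^2e^{cV}\mid X]$.

Let $\xi$ be one of the variables $B_j(X)\varepsilon$, or one of the variables $B_j(X)B_l(X)$ with $|j-l|_\infty\le q$. There are at most $(b+1)J$ choices. Since $|\xi|\le B_j(X)V$ and $B_j\le1$, (1) gives

$$E[\xi^2e^{c|\xi|}]\le M\,EB_j(X)\le M_2/J .$$

As $B_j(X)\varepsilon$ has mean zero, it follows that $EZ_j^2\le M_2J/n$.

Next, the inequalities $e^y\le1+y+y^2e^{|y|}$ and $1+y\le e^y$ show that

$$Ee^{t\xi}\le\exp(tE\xi+M_2t^2/J)\qquad(|t|\le c).$$

Let $S=n(E_n\xi-E\xi)$, and take $n$ so large that $\tau\le c$. By independence, $Ee^{\pm\tau S}\le\exp(M_2n\tau^2/J)=J^{M_2}$. Markov's inequality then gives

$$P\big[J|E_n\xi-E\xi|>(M_2+2)\tau\big]=P\big[\tau|S|>(M_2+2)\log J\big]\le2J^{-2}.$$

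The sum of these probabilities over all choices of $\xi$ is at most $2(b+1)/J$, which tends to zero. $\square$
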